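# DETERMINISTIC RECOVERY CERTIFICATES FOR ARBITRARY COMPRESSED SENSING MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the "for-each" performance of basis pursuit, on signals with random support and signs, can be certified deterministically for an arbitrary measurement matrix. If a matrix fails with a sufficiently small inverse-polynomial probability at sparsity $(1+\varepsilon)k$, a quasi-polynomial time test proves that it works at sparsity $k$. The test never certifies a false guarantee and needs no girth, coherence or expansion. It rests on a comparison, valid for every matrix, between fully random sign patterns and patterns that are only polylogarithmic-wise independent. For linear sparsity we give a polynomial time test, at the price of appending $\varepsilon n$ fixed zero-one rows to a matrix with $n$ columns. Both guarantees extend to arbitrary signs at half the sparsity.

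## 1. INTRODUCTION

Let a sparse vector $x\in\mathbb R^n$ be observed through
$$Ax=y,$$
where $A$ is a real $m\times n$ matrix. Basis pursuit estimates $x$ by the solution of least $\ell_1$ norm. Its performance is well understood for random ensembles. A system, however, is built with one particular matrix, and one would like a proof that this matrix works.

For the recovery of all $k$-sparse vectors such proofs are hard to find. Computing the nullspace constant is NP-hard [2], and the standard verifiable condition stops at $k=O(\sqrt m)$ when $n\ge32m$ [3]. Saber Tehrani, Dimakis and Caire [1] proposed to certify recovery on almost all supports instead, using the girth of a sparse graph as the certificate.

Other checkable conditions for random supports use coherence and spectral norm [4], or capacity sets [5]. Recently Chen *et al.* [6] showed that an $\ell_4$ bound on the row-space projection implies the Gaussian phase transition for linear sparsity. Each of these conditions misses many good matrices. Girth says nothing about dense matrices, while a single row of bounded weight violates the condition of [6]. Simulation applies to every matrix, but it provides statistical evidence and no proof.

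We therefore ask whether *every* good matrix has a certificate that can be found deterministically and reaches its true threshold. To our knowledge, no general method short of exponential enumeration was known. We give a quasi-polynomial time method, and a polynomial time method that first adds a few rows.

Our approach uses bounded independence. The closest work is [7], which derives lower bounds for linear and semidefinite formulations by approximating noise-smoothed positive semidefinite functions on the cube with positive semidefinite polynomials. Lemma 4 below is a scalar Gaussian version of that principle. We prove the form we need and do not claim the principle as new. Two further difficulties arise here. Exact recovery is an event with no margin, and polynomial time allows only constant independence, which is insufficient for general matrices.

### 1.1. Our contribution

A *pattern* is a vector $s\in\{0,\pm1\}^n$. The matrix $A$ *recovers* $s$ if every $x$ with $\operatorname{sign}(x)=s$ is the unique basis pursuit solution for $y=Ax$.

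Under the law $\pi_p$ the coordinates of $s$ are independent, and each equals $+1$ or $-1$ with probability $p/2$ apiece. The expected sparsity is $pn$. A law $\mu$ is *$D$-wise independent of density $p$* if any $D$ or fewer coordinates are distributed as under $\pi_p$.

Let $F_A(\mu)$ be the probability that $A$ fails to recover $s\sim\mu$, and put $F_A(p)=F_A(\pi_p)$. Let $U_A(k)$ be the fraction of $k$-element supports on which *some* signal is not recovered. This is the quantity studied in [1]. Throughout, $n\ge2$, and $C$ denotes absolute constants.

**Theorem 1** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $1/n\le p\le1/(1+\varepsilon)$. Let $\mu$ be $D$-wise independent of density $p$, with $D\ge C\varepsilon^{-3}\log^9(n/\delta)$. Then every real matrix $A$ with $n$ columns satisfies*
$$F_A(\mu)\le\frac8{\varepsilon p}\big(F_A((1+\varepsilon)p)+\delta\big),\qquad F_A((1-\varepsilon)p)\le\frac8{\varepsilon p}\big(F_A(\mu)+\delta\big).$$

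One explicit list of signals can therefore be used to test all matrices.

**Theorem 2** *Fix $0<\varepsilon\le1$. There is a deterministic test that takes a rational matrix $A$ and rational $p,\delta$ as above, runs in time $\exp(O_\varepsilon(\log^{10}(n/\delta)))$ times a polynomial in the input size, and has the following properties.*

1. *If $F_A((1+\varepsilon)p)\le(\varepsilon p/80)^2\delta$, the test accepts.*
2. *If the test accepts, then $F_A(p)\le\delta$, and $U_A(k)\le2\delta$ for all $k\le pn/2$.*

For linear sparsity, a few extra rows bring the time down to a polynomial.

**Theorem 3** *Fix $p,\varepsilon>0$ with $p+\varepsilon<1$. There are a constant $c>0$, zero-one matrices $B_n$ with $n$ columns and at most $\varepsilon n$ rows, constructible in deterministic polynomial time, and a deterministic polynomial time test, such that the following holds for all large $n$ and every rational $A$ with $n$ columns.*

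1. *If $F_A(p+\varepsilon)\le1/2$, the test accepts $A$.*
2. *If the test accepts $A$, and $A'$ is $A$ with the rows of $B_n$ appended, then $F_{A'}(p)\le e^{-cn}$, and $U_{A'}(k)\le2e^{-cn}$ for all $k\le pn/2$.*

Theorem 3 certifies $A'$ and not $A$, and the degree of its polynomial depends on $p$ and $\varepsilon$. Neither test is meant to be practical, and neither gives a "for-all" guarantee.

## 2. BACKGROUND AND PRELIMINARIES

We first relate recovery to the distance from a subspace to a face of the cube. We then develop the Gaussian tools and connect the two. We write $y_\pm=\max(\pm y,0)$.

### 2.1. Compressed sensing preliminaries

Let $\mathcal N(A)$ be the nullspace and $V$ the row space of $A$. Define
$$\operatorname{Box}(s)=\{b\in[-1,1]^n: b_i=s_i\text{ whenever }s_i\ne0\},$$
$$\psi_s(v)=\min_{b\in\operatorname{Box}(s)}\langle b,v\rangle=\sum_is_iv_i-\sum_{s_i=0}|v_i|=2\sum_i(s_iv_i)_+-\|v\|_1 .$$
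If $\operatorname{sign}(x)=s$, then $\|x-\lambda v\|_1=\|x\|_1-\lambda\psi_s(v)$ for small $\lambda>0$. By convexity, $A$ fails on $s$ exactly when there is a *witness*: a vector $v\in\mathcal N(A)$ with $\|v\|_1=1$ and $\psi_s(v)\ge0$.

The *gap* of $s$ is
$$G(s)=\max_{v\in\mathcal N(A),\ \|v\|_1\le1}\psi_s(v)=\operatorname{dist}_\infty(V,\operatorname{Box}(s)),$$
where the second equality is linear programming duality. Replacing a zero of $s$ by a sign cannot decrease $\psi_s(v)$. Hence $F_A(p)$ and the upper tails of $G$ under $\pi_p$ are nondecreasing in $p$.

A positive gap implies failure, but a failing pattern may have gap zero. The next two lemmas create a margin by perturbing the pattern, in the spirit of the LP excess lemma of [8]. Put $\beta=1/(2n^2)$.

**Lemma 1** *Let $s$ have any law $\mu$, and let $0<\theta\le1$. Form $s'$ by independently changing each zero of $s$ to $+1$ or $-1$, with probability $\theta/2$ apiece. Form $s''$ by multiplying the coordinates of $s$ by independent uniform signs. Then*
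$$F_A(\mu)\le\frac2\theta\Pr(G(s')>\beta)+2\Pr(G(s'')>\beta).$$

*Proof.* Fix a failing $s$ and a witness $v$. Suppose that $s_i=0$ and $|v_i|\ge\beta$ for some $i$. With probability $\theta/2$ we have $s_i'=\operatorname{sign}(v_i)$, and then $\psi_{s'}(v)\ge2\beta$.

Otherwise $v$ has mass less than $1/(2n)$ outside the support of $s$, and an entry of magnitude at least $1/n$ inside it. Conditioning on the signs of all other coordinates shows that $|\langle s'',v\rangle|\ge1/n$ with probability at least $1/2$. In that case one of $\psi_{s''}(\pm v)$ exceeds $1/(2n)\ge\beta$. ∎

For independent coordinates there is a stronger statement. Its proof is McDiarmid's coordinatewise coupling [9]. The same factor of two occurs in the sign derandomization of [10].

**Lemma 2** *For $k\le n/2$ we have $U_A(k)\le2F_A(2k/n)$. For $\theta>0$ and $p+2\theta\le1$,*
$$F_A(p)\le\frac2\theta\,\pi_{p+2\theta}(G\ge\theta/2).\tag{1}$$

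*Proof.* Let $\mathcal F$ be a family of patterns closed under replacing zeros by signs. Let $\xi$ have independent coordinates, equal to a star with probability $\theta$, to each sign with probability $q/2$, and to zero otherwise. Call $\xi$ *bad* if some substitution of signs for its stars lies in $\mathcal F$. We claim that, for $q+2\theta\le1$,
$$\Pr(\xi\text{ is bad})\le\pi_{q+2\theta}(\mathcal F).\tag{2}$$

Change the coordinate laws to those of $\pi_{q+2\theta}$ one at a time. Given the other coordinates, consider the values in $\{0,\pm1\}$ that make the vector bad. If there are none, or if zero is among them, the conditional probability is unchanged. If only one sign does, it is $q/2+\theta$ before and after the change. If exactly the two signs do, it rises from $q+\theta$ to $q+2\theta$. This proves (2).

Take $q=0$ and $\theta=k/n$, and let $\mathcal F$ be the failing patterns. There are at least $k$ stars with probability at least $1/2$, and $U_A$ is nondecreasing. This gives the first claim.

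For (1), draw $s\sim\pi_p$ and overwrite each coordinate by a star with probability $\theta$. Suppose that $s$ has a witness $v$, so that $M=\sum_i(s_iv_i)_+\ge1/2$. Give the stars the signs of $v$. The resulting value of $\psi(v)$ lies in $[0,1]$ and has mean $2(M+\theta(1-M))-1\ge\theta$. It is therefore at least $\theta/2$ with probability at least $\theta/2$. Now apply (2) with $\mathcal F=\{G\ge\theta/2\}$ and $q=p(1-\theta)\le p$. ∎

### 2.2. Gaussian preliminaries

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Norms of functions are taken under its law. We use the Hermite expansion $f=\sum_af_a$, where $f_a$ has degree $a$, and the Ornstein–Uhlenbeck semigroup
$$P_tf(x)=\sum_ae^{-ta}f_a(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big).$$
Nelson's hypercontractive inequality states that $\|P_tf\|_{q'}\le\|f\|_q$ when $1<q\le q'$ and $e^{-2t}\le(q-1)/(q'-1)$. See [11] for these facts.

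The next lemma is a Gaussian, dual form of the tail-space estimate of Mendel and Naor [12], and follows their complex-analytic approach.

**Lemma 3** *For $f\in L^4$ and $0<\lambda\le1$, there is a polynomial $Q$ of degree at most $d$ with*
$$\|P_\lambda f-Q\|_4\le\exp(-d\lambda^{3/2}/7)\|f\|_4.$$

*Proof.* By density, assume that $f$ is a polynomial with $\|f\|_4=1$. Then $P_zf$ is defined for every complex $z$. For $H=P_{ye^{i\varphi}}f$, Gaussian integration by parts gives
$$\frac{\partial}{\partial y}\mathbb E|H|^4=-4\operatorname{Re}\Big(e^{i\varphi}\,\mathbb E\big[2|H|^2|\nabla H|^2+\bar H^2\,\nabla H\cdot\nabla H\big]\Big).$$
This is nonpositive when $2\cos\varphi\ge1$. Thus $\|P_zf\|_4\le1$ for $|\arg z|\le\pi/3$.

Let $w$ be orthogonal to all polynomials of degree at most $d$, with $\|w\|_{4/3}\le1$. Put $\Phi(z)=\mathbb E[wP_zf]$. By duality it suffices to bound $|\Phi(\lambda)|$.

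We have $|\Phi|\le1$ in the sector above. Only the components $f_a$ with $a>d$ contribute to $\Phi$, so on $\operatorname{Re}z=1$ hypercontractivity gives
$$|\Phi(z)|\le(\sqrt3/e)^d\le e^{-0.45d}.$$
Consider the triangle $|\arg z|\le\pi/3$, $\operatorname{Re}z\le1$. On its slanted sides $\operatorname{Re}z^{3/2}=0$, and on its vertical side $|z|^{3/2}/7<0.45$. Hence $|\Phi(z)\exp(dz^{3/2}/7)|\le1$ on the boundary. The maximum principle at $z=\lambda$ finishes the proof. ∎

### 2.3. A positivity guarantee

Given $t$ and $d$, define
$$Jf=\sum_{a\le d}e^{-ta}f_a.$$
This operator is a self-adjoint contraction on $L^2$ that preserves constants and means. It acts coordinatewise on vector-valued functions. If $f$ takes values in a linear subspace, so does $Jf$.

Let $\hat g$ be a random vector in which any $2d$ or fewer coordinates are independent standard Gaussians. We write
$$\hat f=(Jf)(\hat g).$$
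Polynomials of degree at most $2d$ have the same expectation at $\hat g$ as at $g$. In particular $\mathbb E\hat f=\mathbb Ef$ and $\|\hat f\|_2\le\|f\|_2$. The map $f\mapsto\hat f$ also nearly preserves positivity.

**Lemma 4** *Let $0<t\le1$, $0<\eta\le1/2$ and $d\ge Ct^{-3/2}\log^{11/2}(1/\eta)$. Every measurable $f:\mathbb R^n\to[0,1]$ satisfies*
$$\|Jf-P_tf\|_2\le\eta,\qquad\|(\hat f)_-\|_2\le\eta.$$

*Proof.* Put $r=\lceil\log(17/\eta)\rceil$. The first norm is at most $e^{-td}\le e^{-r}$. For the second, we approximate $P_tf$ by the square of a polynomial. Define
$$\tilde f=\max(f,e^{-r}),\qquad u=P_t\tilde f,\qquad h=\sqrt u.$$

*Step 1: derivatives of $u$.* Fix $x$ and let
$$Y(g)=\tilde f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big)/u(x).$$
Then $\mathbb EY=1$ and $0\le Y\le e^r$. Hypercontractivity gives
$$\sum_jr^{-j}\|Y_j\|_2^2\le\|Y\|_{1+1/r}^2\le e^2.$$
Write $|\nabla^ju|$ for the Euclidean norm of the tensor of $j$-th derivatives. Differentiating the Gaussian kernel yields
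$$|\nabla^ju(x)|=\sqrt{j!}\,(e^{2t}-1)^{-j/2}\|Y_j\|_2\,u(x)\le e\sqrt{j!}\,(r/t)^{j/2}u(x).$$

*Step 2: derivatives of $h$.* Set $R=\frac14\sqrt{t/r}$ and
$$[w]=\sum_{j\ge0}R^j|\nabla^jw(x)|/j!.$$
The Leibniz rule gives $[ww']\le[w][w']$. The function $w=u/u(x)-1$ vanishes at $x$ and has $[w]\le e\sum_{j\ge1}4^{-j}<1$. The absolute values of the Taylor coefficients of $\sqrt{1+w}$ sum to $2$, so $[h]\le2$. Therefore $|\nabla^jh(x)|\le2\,j!\,R^{-j}$ for every $x$ and $j$.

Now use the identity
$$\mathbb E|\nabla^rh|^2=\sum_aa(a-1)\cdots(a-r+1)\|h_a\|_2^2.$$
With $K=32e^6r^3/t$ it gives
$$\Big\|\sum_{a>K}h_a\Big\|_2\le2(r/R)^r(2/K)^{r/2}=2e^{-3r}.\tag{3}$$

*Step 3: approximation in $L^4$.* Put $\lambda=e^{-3}/K$ and $h'=(I-P_\lambda)^rh$. The multiplier of $h_a$ is at most $\min(1,(\lambda a)^r)$, so (3) gives $\|h'\|_2\le3e^{-3r}$. Also $\|h'\|_\infty\le2^r$. Hence
$$\|h'\|_4\le(\|h'\|_2\|h'\|_\infty)^{1/2}\le2e^{-r}.$$
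By the binomial theorem, $h-h'=P_\lambda H$ for some $H$ with $\|H\|_\infty\le2^r$. Lemma 3 then provides a polynomial $Q$ with
$$\|h-Q\|_4\le3e^{-r},\qquad\deg Q\le\lceil14r\lambda^{-3/2}\rceil\le d/2.$$

It follows that $\|u-Q^2\|_2\le\|h-Q\|_4\|h+Q\|_4\le15e^{-r}$, and so $\|Jf-Q^2\|_2\le17e^{-r}\le\eta$. Finally, $(Jf)_-\le|Jf-Q^2|$ everywhere, and $(Jf-Q^2)^2$ has the same expectation at $\hat g$ as at $g$. ∎

### 2.4. From Gaussians to sign patterns

Define $\tau_q\ge0$ by $\Pr(|g_1|>\tau_q)=q$. Let $s_q(g)$ be the pattern with entries $\operatorname{sign}(g_i)\mathbf 1\{|g_i|>\tau_q\}$. It has law $\pi_q$.

Conversely, let $s$ be $2d$-wise independent of density $p$. Given $s$, draw each $\hat g_i$ independently from the Gaussian law conditioned on the interval corresponding to $s_i$. Then $\hat g$ is as in Section 2.3, and $s=s_p(\hat g)$.

**Lemma 5** *Under the hypotheses of Theorem 1, put $p_+=(1+\varepsilon)p$ and $p_-=p/(1+\varepsilon)$. Then*
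$$\mu(G>\beta)\le\pi_{p_+}(G>0)+\delta,\tag{4}$$
$$\pi_{p_-}(G>\beta)\le\mu(G>0)+\delta.\tag{5}$$

*Proof.* The Gaussian hazard rate at $\tau\ge0$ is at most $1+\tau$, and $\tau_q\le\sqrt{2\log(1/q)}$. The thresholds $\tau_{p_+}<\tau_p<\tau_{p_-}$ are therefore separated by at least $\kappa=\varepsilon/(C\sqrt{\log n})$.

Set $\eta=\beta\delta^2/(200n)$ and $t=\kappa^2/(4\log(2/\eta))$. Two standard Gaussians with correlation $e^{-t}$ differ by $\kappa$ or more with probability at most $\eta$. Lemma 4 applies with $d=O(\varepsilon^{-3}\log^{17/2}(n/\delta))$, so we may take $2d\le D$. Lift $s\sim\mu$ to $\hat g$ as above.

We need two observations. First, suppose that a $[0,1]$-valued $f$ vanishes whenever $g_i\in T'$, and that $T\subset\mathbb R$ is at distance at least $\kappa$ from the complement of $T'$. Then
$$\mathbb E\big[\mathbf 1\{\hat g_i\in T\}\,|\hat f|\big]\le4\eta.\tag{6}$$
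Indeed, $0\le f\le\chi$ for $\chi=\mathbf 1\{g_i\notin T'\}$, and
$$|\hat f|\le|\hat\chi|+(\hat f)_-+(\hat\chi-\hat f)_-.$$
Each of the last two terms has mean at most $\eta$. The function $J\chi$ depends only on coordinate $i$, so the first term contributes at most $\eta+\mathbb E[\mathbf 1\{g_i\in T\}P_t\chi]\le2\eta$.

Second, every indicator function $a$ satisfies
$$\Pr(\hat a\ge\delta/3)\ge\mathbb Ea-2\delta/3.\tag{7}$$
To see this, take expectations in $\hat a\le\delta/3+\mathbf 1\{\hat a\ge\delta/3\}+(1-\hat a)_-$.

*Proof of (4).* Let $a(g)$ indicate that $G(s_{p_+}(g))=0$. On this event choose $u(g)\in V\cap\operatorname{Box}(s_{p_+}(g))$, depending only on the pattern. Otherwise put $u(g)=0$.

The functions $f_i^\pm=(a\mp u_i)/2$ take values in $[0,1]$ and vanish when $\pm g_i>\tau_{p_+}$. By Lemma 4 and (6),
$$X=\sum_{i,\pm}\Big((\hat f_i^\pm)_-+\mathbf 1\{s_i=\pm1\}|\hat f_i^\pm|\Big)$$
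has mean at most $10n\eta$. We have $|\hat u_i|\le\hat a+2X$ for all $i$, and $|\hat u_i-s_i\hat a|\le2X$ when $s_i\ne0$. Since $\hat u\in V$, it follows that $G(s)\le2X/\hat a$ whenever $\hat a>0$.

Markov's inequality gives $\Pr(X\ge\beta\delta/6)\le\delta/3$. With (7), this shows that $\mu(G\le\beta)\ge\mathbb Ea-\delta$.

*Proof of (5).* Now let $a(g)$ indicate that $G(s_{p_-}(g))>\beta$. On this event let $v(g)$ attain the gap, again depending only on the pattern. Otherwise put $v(g)=0$. Define
$$f_i^\pm=(v_i)_\pm\mathbf 1\{\pm g_i>\tau_{p_-}\},\qquad w_i^\pm=(v_i)_\pm-f_i^\pm,$$
$$z=\sum_{i,\pm}(f_i^\pm-w_i^\pm)-\beta a.$$
The sum in the last line equals $\psi_{s_{p_-}(g)}(v)$, so all these functions take values in $[0,1]$. By Lemma 4 and (6),
$$X=(\hat z)_-+\sum_{i,\pm}\Big((\hat w_i^\pm)_-+\mathbf 1\{s_i\ne\pm1\}|\hat f_i^\pm|\Big)$$
has mean at most $11n\eta$. For every $b\in\operatorname{Box}(s)$,
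$$\pm b_i\hat f_i^\pm\ge\hat f_i^\pm-2\cdot\mathbf 1\{s_i\ne\pm1\}|\hat f_i^\pm|,\qquad\pm b_i\hat w_i^\pm\ge-\hat w_i^\pm-2(\hat w_i^\pm)_-.$$
Summing gives $\psi_s(\hat v)\ge\beta\hat a-2X$, and $\hat v\in\mathcal N(A)$. Thus $G(s)>0$ whenever $\hat a\ge\delta/3$ and $X<\beta\delta/6$. By (7) and Markov's inequality, this has probability at least $\mathbb Ea-\delta$. ∎

## 3. ACHIEVABILITY

We now prove the comparison theorem and construct the two tests.

**Proof of Theorem 1:** Apply Lemma 1 to $\mu$ with $\theta=\varepsilon p/3$. Both $s'$ and $s''$ are $D$-wise independent, with densities between $p$ and $(1+\varepsilon/3)p$. Apply (4) to each, with $\varepsilon/3$ in place of $\varepsilon$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, both probabilities in Lemma 1 are at most $F_A((1+\varepsilon)p)+\delta$. The first inequality follows from $2/\theta+2\le8/(\varepsilon p)$.

Next apply Lemma 1 to $\pi_{(1-\varepsilon)p}$, with the same $\theta$. Now $s'$ and $s''$ have independent coordinates and densities at most $(1-2\varepsilon/3)p\le p/(1+\varepsilon/3)$. By monotonicity and (5), again with $\varepsilon/3$, both probabilities are at most $F_A(\mu)+\delta$. ∎

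We use the standard explicit sample space. Take a field of size $2^w\ge n$ and suppose that $p2^{w-1}$ is an integer. Label $p2^{w-1}$ field elements with $+1$, as many with $-1$, and the rest with $0$. Evaluate a uniformly random polynomial of degree less than $D$ at $n$ distinct points and read off the labels. This law is $D$-wise independent of density $p$, and it is uniform on a list of $2^{wD}$ patterns.

**Proof of Theorem 2:** Let $2^w$ be the least power of two that is at least $12n/\varepsilon$. Choose a multiple $p'$ of $2^{1-w}$ in $[(1+\varepsilon/3)p,(1+\varepsilon/2)p]$. Then $(1-\varepsilon/5)p'\ge p$ and $(1+\varepsilon/5)p'\le(1+\varepsilon)p$. Put
$$\Lambda=40/(\varepsilon p),\qquad\delta'=\delta/(4\Lambda^2)=(\varepsilon p/80)^2\delta.$$
Let $\mu$ be the explicit law of density $p'$, with $D$ given by Theorem 1 for $\varepsilon/5$ and $\delta'$. That theorem gives
$$F_A(\mu)\le\Lambda\big(F_A((1+\varepsilon)p)+\delta'\big),\qquad F_A(p)\le\Lambda\big(F_A(\mu)+\delta'\big).$$
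The test accepts when $F_A(\mu)\le\delta/(2\Lambda)$. Both claims follow, with Lemma 2 supplying the bound on $U_A$.

The list has $\exp(O_\varepsilon(\log^{10}(n/\delta)))$ members, and each is checked in polynomial time. Indeed, $A$ fails on $s$ exactly when the columns on its support are dependent, or
$$\max\Big\{\langle s,v\rangle:Av=0,\ \sum_{s_i=0}|v_i|\le1\Big\}\ge1.\qquad∎$$

Theorem 1 cannot hold with constant $D$. Let $\mathcal N(A)$ consist of the vectors that are constant on blocks of length about $C\log n$. A Chernoff bound gives $F_A(3/8)\le1/n$. Now use the explicit law of density $1/4$ independently in each block, with $2^w=O(\log n)$. A block is entirely $+1$ with probability at least $2^{-wD}$, and such a block causes failure. So $F_A(\mu)\to1$ when $D=o(\log n/\log\log n)$.

The extra rows in Theorem 3 remove this obstruction by keeping null vectors from concentrating on small sets.

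**Lemma 6** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For large $n$, one can construct in deterministic polynomial time a zero-one matrix $B_n$ with at most $\varepsilon n$ rows such that*
$$\|v_T\|_1\le\omega(|T|/n)\|v\|_1\quad\text{for all }v\in\mathcal N(B_n)\text{ and all }T,\tag{8}$$
*where $\omega(x)=C_\varepsilon/\log^2(e/x)$ and $\omega(0)=0$.*

*Proof.* A left-regular bipartite graph of degree $\Delta$ is a $(K,\alpha)$-expander if every left set $T$ with $|T|\le K$ has at least $(1-\alpha)\Delta|T|$ neighbors. We use two known results.

- Let $N$ be a power of two, $1\le a\le\log_2N$ and $0<\alpha<1/2$. For some $\Gamma=2^{O(\log^3(a/\alpha))}$, the explicit lossless conductors of [13] give an $(N2^{-a}/\Gamma,\alpha)$-expander with $N$ left vertices and at most $\Gamma N2^{-a}$ right vertices. It is built in time polynomial in $N$ and $\Gamma$. (Including the edge label in the right vertex makes the graph simple.)
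- By [14], a null vector of the adjacency matrix of a $(2K,\alpha)$-expander has at most a fraction $2\alpha/(1-2\alpha)$ of its $\ell_1$ mass on any $K$ coordinates.

Take $n\le N<2n$ and discard the surplus left vertices. For $j_0\le j\le\log_2n$ use $a=\lfloor j/2\rfloor$ and $\alpha=1/(4j^2)$, so that $\Gamma=2^{o(j)}$. If $j_0$ is large, the $j$-th matrix has at most $n2^{-j/3}$ rows, and its null vectors have at most a fraction $j^{-2}$ of their mass on any $n2^{-j}$ coordinates.

Stack these matrices, with $j_0=j_0(\varepsilon)$ large enough to give at most $\varepsilon n$ rows. For nonempty $T$, take $j=\lfloor\log_2(n/|T|)\rfloor$. This proves (8) when $j\ge j_0$, and enlarging $C_\varepsilon$ covers the other cases. ∎

In the last proof, the idea of choosing the residual of least Euclidean norm and using its Lipschitz dependence on the data comes from [6].

**Proof of Theorem 3:** Put $\theta=\varepsilon/8$ and $p_1=p+2\theta$, and fix a dyadic rational $p_2\in[p+\varepsilon/2,p+\varepsilon]$. Let $\Pi$ be the orthogonal projection onto $\mathcal N(A)$, and define
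$$W(s)=\frac1n\operatorname{dist}_2(V,\operatorname{Box}(s))^2.$$
Let $\mu$ be the explicit $2d$-wise independent law of density $p_2$, lifted to $\hat g$ as in Section 2.4. *The test accepts when $\mathbb E_\mu W\le\zeta$.* For constant $d$ this requires solving polynomially many convex quadratic programs.

We use two functions $\ell:\mathbb R\to[-1,1]$, each with the companion $\bar\ell(y)=-\ell(-y)$. Both equal $-1$ up to $\tau_{p_2}$. The *step* function then jumps to $1$. The *ramp* function rises linearly, reaches $1$ at $\tau_{p_1}$, and stays there. Let $L$ be the Lipschitz constant of the ramp.

The constants are chosen in the following order. The rational number $\zeta>0$ is fixed in Step 4, in terms of $L$, $C_\varepsilon$ and $\theta$. Then $\eta$ is taken small enough for Steps 1 and 3. Finally $t$ is taken small and $d$ large, so that Lemma 4 applies and $\|J\ell-\ell\|_2\le\eta$ for both functions. None of these depends on $n$ or $A$. Below, $|\cdot|$ denotes the Euclidean norm of a vector.

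*Step 1: good matrices are accepted.* Let $\mathcal E$ be a set of patterns with probability at least $1/2$ under a product law. The bounded differences inequality gives, for the Hamming distance,
$$\Pr(d_H(s,\mathcal E)\ge y)\le2e^{-y^2/n}.\tag{9}$$
Suppose $F_A(p+\varepsilon)\le1/2$, and let $\mathcal E$ be the set of recovered patterns. Then $W=0$ on $\mathcal E$ and $W(s)\le4d_H(s,\mathcal E)/n$. By (9), $\mathbb E_{\pi_{p_2}}W\le8/\sqrt n$.

Let $b(g)$ be a point of $\operatorname{Box}(s_{p_2}(g))$ nearest to $V$, and let $\ell$ be the step function. Apply Lemma 4 to $(b_i-\ell(g_i))/2$ and $(\bar\ell(g_i)-b_i)/2$. It shows that the distance from $\hat b_i$ to $[\ell(\hat g_i),\bar\ell(\hat g_i)]$ has $L^2$ norm at most $6\eta$. Since $J$ commutes with $\Pi$, we also have $\mathbb E|\Pi\hat b|^2\le\mathbb E|\Pi b|^2$. Therefore
$$(\mathbb E_\mu W)^{1/2}\le(8/\sqrt n)^{1/2}+6\eta\le\sqrt\zeta$$
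for small $\eta$ and large $n$. This proves the first claim.

*Step 2: the least residual has Gaussian tails.* From now on $\ell$ is the ramp. Put $\mathcal B(g)=\prod_i[\ell(g_i),\bar\ell(g_i)]$, so that
$$\operatorname{Box}(s_{p_2}(g))\subseteq\mathcal B(g)\subseteq\operatorname{Box}(s_{p_1}(g)).\tag{10}$$
Define
$$\Psi_g(v)=\min_{b\in\mathcal B(g)}\langle b,v\rangle=\sum_i\big(\ell(g_i)(v_i)_+-\bar\ell(g_i)(v_i)_-\big).$$
Let $\rho=\rho(g)$ be the point of least norm in $\Pi\mathcal B(g)$. Then $\Psi_g(\rho)=|\rho|^2$, and for every $v\in\mathcal N(A)$,
$$\Psi_g(v)\le\langle\rho,v\rangle,\qquad2\Psi_g(v)-|v|^2\le|\rho|^2-|v-\rho|^2.\tag{11}$$

Let $\rho'=\rho(g')$. Apply the second inequality at $g$ with $v=\rho'$, and at $g'$ with $v=\rho$. Adding the results gives
$$|\rho-\rho'|^2\le(\Psi_g-\Psi_{g'})(\rho)-(\Psi_g-\Psi_{g'})(\rho')\le L|g-g'|\,|\rho-\rho'|.$$
So $\rho$ is $L$-Lipschitz. It is also odd, because $\mathcal B(-g)=-\mathcal B(g)$. Gaussian concentration yields
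$$\Pr(|\rho_i(g)|>y)\le2e^{-y^2/(2L^2)}\quad\text{for every }i.\tag{12}$$

*Step 3: acceptance makes the residual small.* In this step $o(1)$ tends to zero with $\eta$, uniformly in $n$ and $A$. Put $f_i^\pm=(\rho_i)_\pm$. Split these functions at height $\eta^{-1/2}$, and apply Lemma 4 to the bounded part and (12) to the rest. This gives $\|(\hat f_i^\pm)_-\|_2=o(1)$.

The vector $\hat\rho=(J\rho)(\hat g)$ lies in $\mathcal N(A)$, has entries $\hat f_i^+-\hat f_i^-$, and satisfies
$$\Psi_{\hat g}(\hat\rho)\ge\sum_i\Big(\ell(\hat g_i)\hat f_i^+-\bar\ell(\hat g_i)\hat f_i^--2(\hat f_i^+)_--2(\hat f_i^-)_-\Big).$$
The product $\ell(\hat g_i)\hat f_i^+$ is a sum of functions of at most $d+1$ coordinates. By bounded independence and the self-adjointness of $J$,
$$\mathbb E[\ell(\hat g_i)\hat f_i^+]=\mathbb E[(J\ell)(g_i)f_i^+]=\mathbb E[\ell(g_i)f_i^+]+o(1).$$
The same holds for $\bar\ell$ and $f_i^-$. Hence $\mathbb E\Psi_{\hat g}(\hat\rho)\ge\mathbb E|\rho(g)|^2-o(1)n$, while $\mathbb E|\hat\rho|^2\le\mathbb E|\rho(g)|^2$. Using (10) and (11) at the point $\hat g$,
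$$n\,\mathbb E_\mu W\ge\mathbb E|\rho(\hat g)|^2\ge\mathbb E\big[2\Psi_{\hat g}(\hat\rho)-|\hat\rho|^2\big]\ge\mathbb E|\rho(g)|^2-o(1)n.$$
For small $\eta$, acceptance therefore implies $\mathbb E|\rho(g)|^2\le2\zeta n$.

*Step 4: a small residual gives exact recovery.* Let $G'$ be the gap of $A'$, and let $\phi(y)$ be the fraction of coordinates with $|\rho_i(g)|>y$. By (10), (11) and (8),
$$G'(s_{p_1}(g))\le\max_{v\in\mathcal N(B_n),\ \|v\|_1\le1}\langle\rho,v\rangle\le\int_0^\infty\omega(\phi(y))\,dy.$$
If the test accepts, Steps 2 and 3 give $\mathbb E\phi(y)\le\nu(y)^2$, where
$$\nu(y)^2=\min\big(1,\ 2\zeta/y^2,\ 2e^{-y^2/(2L^2)}\big).$$
By Markov's inequality $\Pr(\phi(y)>\nu(y))\le\nu(y)$. Thus
$$\mathbb E_{\pi_{p_1}}G'\le\int_0^\infty\big(\omega(\nu(y))+C_\varepsilon\nu(y)\big)\,dy.$$
The integrand is bounded, is $O(y^{-4})$ at infinity uniformly in $\zeta$, and tends to zero pointwise as $\zeta\to0$. By dominated convergence we can fix $\zeta$ so that the integral is at most $\theta/8$. Then $\pi_{p_1}(G'\le\theta/4)\ge1/2$.

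By (8), changing at most $\alpha n$ coordinates of a pattern changes $G'$ by at most $2\omega(\alpha)$. Fix $\alpha>0$ with $2\omega(\alpha)<\theta/4$. Inequality (9) gives $\pi_{p_1}(G'\ge\theta/2)\le2e^{-\alpha^2n}$, and (1) turns this into
$$F_{A'}(p)\le(4/\theta)e^{-\alpha^2n}\le e^{-cn}$$
for $c=\alpha^2/2$ and large $n$. The bound on $U_{A'}$ follows from Lemma 2. ∎
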